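# Goodness-of-fit of a functional autoregressive model with an unknown, possibly non-compact autocorrelation operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional central limit theorem is proved for a residual marked empirical process of an autoregressive Hilbertian process whose autocorrelation operator is unknown. The marks are obtained from a recursion run backward in time, followed by a Gaussian randomization. The limit is the Hilbert-valued Wiener process that arises when the operator is known. The operator may be any bounded operator with spectral radius below one, and no eigenvalue condition or estimation rate is required. Two moments suffice for the finite-dimensional distributions. Slightly more than two, with a mild regularity condition, suffice for uniform convergence over monotone families of sets. For a class of Gaussian models, uniform convergence over an infinite-dimensional family of orthants is characterized by a necessary and sufficient condition. The resulting test is asymptotically distribution free and consistent. Against nonlinear contiguous alternatives it has the power of the test that knows the operator.

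## 1. Introduction

The autoregressive Hilbertian process of order one (AR$\mathbb H$(1) process), $Y_i=\Gamma Y_{i-1}+\varepsilon_i$, is the basic model of functional time series analysis. Its theory is developed in [2]. Recent minimax results on ridge prediction, under regularity conditions on $\Gamma$, are given in [20].

Several goodness-of-fit (GoF) tests are available for this model. Serial correlation of the residuals is examined in [17]. Restrictions on the coefficients of a linear autoregressive approximation are tested in [5]. A bootstrap test based on a projected empirical process is proposed in [1].

Limit theory for such empirical processes is less developed. The real-valued case is treated in [18]. For the functional linear model with independent data and scalar response, weak convergence is proved in [4, Theorem 3.3]. That result assumes that the slope is estimated at rate $n^{-1/2}$ in norm, which is essentially a finite-dimensional requirement. The orthogonal tests of [9] allow infinite-dimensional nuisance parameters, but need independent observations and a product of estimation errors of order $o_P(n^{-1/2})$.

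The closest work is that of González-Manteiga, Ruiz-Medina and Febrero-Bande [10]. For an orthonormal basis $\{\phi_j\}$, they consider the orthants $E(x)=\{y:\langle y,\phi_j\rangle\le\langle x,\phi_j\rangle,\ j\ge1\}$ and the process $n^{-1/2}\sum_i\varepsilon_i1\{Y_{i-1}\in E(x)\}$. Their Theorem 2 states its convergence to a time-changed $\mathbb H$-valued Wiener process. It assumes that $\Gamma$ is known, that $\|\Gamma\|<1$, and that all moments exist and satisfy Carleman's condition.

Their Theorem 4 states that a plug-in estimator of $\Gamma$ leaves the limit unchanged, under conditions that force $\Gamma$ to be compact. Its proof uses $n^{-1/2}\sum_iY_i\to_P0$, which contradicts the central limit theorem. The estimation effect is in fact not negligible even for $\mathbb H=\mathbb R$ (see [18]).

The present paper obtains the Wiener limit of [10] when $\Gamma$ is unknown, by changing the marks.

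- The finite-dimensional distributions converge for every $\Gamma$ with spectral radius below one, under second moments only (Theorem 1). This covers operators such as $\rho I$, which no finite-rank estimator approaches in norm.
- Convergence is uniform over monotone families with finitely many parameters, under $p>2$ moments and a mild regularity condition (Theorem 2(a)). Some such condition is needed even for known $\Gamma$ (Appendix B).
- For a class of Gaussian models, convergence is uniform over all orthants containing a given one if and only if an explicit series converges (Theorem 2(b)). In particular, Theorem 2 of [10] does not hold uniformly in $x\in\mathbb H$.
- Not knowing $\Gamma$ costs no local power in nonlinear directions, and the test is consistent (Theorems 3 and 4).

The construction draws on several earlier ideas. Feedback from past errors to future regressors biases least squares when there are many regressors [21]. In finite dimensions, predictable decorrelating weights are used in [6], and stochastic gradient descent in reverse time is used in [15]. Lemma 1 below is an energy identity of the kind known for the LMS filter [13]. For independent data, [14] shows that balancing weights can replace rate conditions. Cancelling an estimation effect by artificial noise goes back to Durbin [8]. What is new here is a combination of these devices that works in infinite dimensions without regularity of $\Gamma$, together with its limit theory.

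Section 2 introduces the marks and the test. Section 3 derives the null limits, and Section 4 studies the power. Section 5 contains final comments. Appendix A states the quoted results (R1)–(R5), and Appendix B gives a counterexample.

## 2. Preliminaries

Let $\mathbb H$ be a real separable Hilbert space, and put $(x\otimes y)z=\langle y,z\rangle x$. The symbol $\|\cdot\|$ denotes the norm of $\mathbb H$ or the operator norm. We write $\|\cdot\|_{\mathcal S}$ for the Hilbert–Schmidt norm, $\|\cdot\|_p$ for the $L^p$ norm of a random element, and $|\cdot|$ for the Euclidean norm. Constants $K$ do not depend on $n$ and may change from line to line. The model is
$$Y_i=\Gamma X_i+\varepsilon_i,\qquad X_i:=Y_{i-1},\quad i\in\mathbb Z.\tag{1}$$

**Assumption A1.** The $\varepsilon_i$ are i.i.d. and centered, with covariance operator $\Sigma$ and $0<\operatorname{tr}\Sigma<\infty$. The operator $\Gamma$ is bounded, with spectral radius below one, and $Y_i=\sum_{k\ge0}\Gamma^k\varepsilon_{i-k}$.

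Write $\mathcal F_i=\sigma(\varepsilon_j,\ j\le i)$, $P_Y$ for the law of $Y_0$, $L^2=L^2(P_Y)$ and $C=\mathbb E[Y_0\otimes Y_0]$. For $g\in L^2$, put $\mathbf g=(g(X_1),\dots,g(X_n))^\top$ and
$$V_n(g)=n^{-1/2}\sum_{i=1}^n\varepsilon_i\,g(X_i).$$
Let $W$ be the centered $\mathbb H$-valued Gaussian process on $L^2$ with
$$\mathbb E[W(g)\otimes W(g')]=\mathbb E[g(Y_0)g'(Y_0)]\,\Sigma .$$
Sets are identified with their indicators. Thus $V_n(E(x))$ and $W(E(x))$ are the process and the limit considered in [10].

### 2.1. Residuals computed backward in time

Fix $\kappa\in(0,1/2)$, and put $\alpha=n^{-\kappa}$ and $m=\lceil n/\log n\rceil$. The sample is labelled $Y_{-m},\dots,Y_n$, so its size is $n(1+o(1))$. The indices $-m<i\le0$ form a pilot sample, and $\sum'$ denotes summation over them. Define
$$\widehat C=\frac1m{\sum}'X_i\otimes X_i,\qquad \widehat D=\frac1m{\sum}'Y_i\otimes X_i,\qquad \widetilde\Gamma=\widehat D(\widehat C+\alpha)^{-1},$$
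$$\widetilde\varepsilon_i=Y_i-\widetilde\Gamma X_i,\qquad\widehat\Sigma=\frac1m{\sum}'\widetilde\varepsilon_i\otimes\widetilde\varepsilon_i,$$
$$R=\alpha(\widehat C+\alpha)^{-1},\qquad\widehat\tau=\operatorname{tr}(R\widehat C),\qquad J=\lceil(\widehat\tau+\alpha)^{-1/4}\rceil,\qquad B=J^2R.$$

Split $\{1,\dots,n\}$ into $J$ consecutive blocks of length at most $\lceil n/J\rceil$. In each block, start from $\widehat\Gamma=\widetilde\Gamma$ and visit the indices from last to first, setting
$$\widehat\varepsilon_j=\frac{Y_j-\widehat\Gamma X_j}{1+\langle X_j,BX_j\rangle},\qquad\widehat\Gamma\leftarrow\widehat\Gamma+\widehat\varepsilon_j\otimes BX_j .$$
Let $L$ be the $n\times n$ matrix with $L_{ij}=\langle X_i,BX_j\rangle$ if $j\le i$ and $i,j$ share a block, and $L_{ij}=0$ otherwise. The recursion then reads
$$\widehat\varepsilon=A^\top\widetilde\varepsilon,\qquad A=(I+L)^{-1}.$$
The matrix $A$ is lower triangular and block diagonal. Its $i$th row is $\mathcal F_{i-1}$-measurable.

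**Lemma 1.** *Let $c\in\mathbb R^n$, $w=Ac$, and $S_b=\sum_{i\in b}w_iX_i$ for each block $b$. For any data,*
$$|c|^2=|w|^2+|c-w|^2+\sum_b\|B^{1/2}S_b\|^2+\sum_iw_i^2\|B^{1/2}X_i\|^2.\tag{2}$$
*Consequently $\|A\|\le1$, and*
$$\Big\|R^{1/2}\sum_iw_iX_i\Big\|\le J^{-1/2}|c|.\tag{3}$$
*Moreover, for $A'\in\{A,A^\top\}$,*
$$|A'c|^2\le c^\top Ac,\qquad|c-A'c|^2\le c^\top(I-A)c.\tag{4}$$

**Proof.** We have $c=w+Lw$, and $2w^\top Lw$ equals the last two terms of (2). This proves (2). The left side of (3) is at most $J^{-1}\sum_b\|B^{1/2}S_b\|$, so (3) follows from the Cauchy–Schwarz inequality. Finally,
$$c^\top Ac=|w|^2+w^\top Lw,\qquad c^\top(I-A)c=|Lw|^2+w^\top Lw,$$
with $w^\top Lw\ge0$. The same computation applies to $L^\top$. ∎

**Lemma 2.** *Under A1, $J\to_P\infty$, and $\widehat\Sigma\to_P\Sigma$ in trace norm. Furthermore, $\Gamma-\widetilde\Gamma=GR$, where $\|G\|\le\|\Gamma\|+o_P(1)$.*

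**Proof.** Let $Q_k$ project onto the orthogonal complement of $\phi_1,\dots,\phi_k$. In terms of the decreasing eigenvalues $\widehat\lambda_j$ of $\widehat C$,
$$\widehat\tau=\sum_j\frac{\alpha\widehat\lambda_j}{\alpha+\widehat\lambda_j}\le k\alpha+\sum_{j>k}\widehat\lambda_j\le k\alpha+\operatorname{tr}(Q_k\widehat C).$$
Hence $\mathbb E\widehat\tau\le k\alpha+\operatorname{tr}(Q_kC)$ for every $k$. So $\widehat\tau\to_P0$ and $J\to_P\infty$.

By (1), $\widehat D=\Gamma\widehat C+\widehat F$, where $\widehat F=m^{-1}\sum'\varepsilon_i\otimes X_i$. Thus $\Gamma-\widetilde\Gamma=GR$ with $G=\Gamma-\widehat F/\alpha$. Orthogonality of martingale differences gives $\mathbb E\|\widehat F\|_{\mathcal S}^2=\operatorname{tr}\Sigma\operatorname{tr}C/m=o(\alpha^2)$.

Finally, $\widetilde\varepsilon_i=\varepsilon_i+GRX_i$, and $m^{-1}\sum'\|GRX_i\|^2\le\|G\|^2\widehat\tau\to_P0$. The law of large numbers for $\varepsilon_i\otimes\varepsilon_i$ completes the proof. ∎

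### 2.2. Testing the linear autocorrelation model

The composite hypothesis $H_0$ is that (1) holds for some $\Gamma$. Given the data, draw $e_1,\dots,e_n$ independently from $N(0,\widehat\Sigma)$. With $Z=(I-A^\top A)^{1/2}$, define
$$\widehat V_n(g)=n^{-1/2}\sum_{j=1}^n(\widehat\varepsilon+Ze)_j\;g(X_j).\tag{5}$$
The marks do not depend on $g$. For directions $h,\gamma\in\mathbb H$, the test statistic is
$$T_n=\langle\widehat\Sigma h,h\rangle^{-1/2}\sup_{s\in\mathbb R}\big|\big\langle\widehat V_n(\{y:\langle y,\gamma\rangle\le s\}),h\big\rangle\big|.$$

The proofs work with an approximation of (5). Let $\xi=A^\top\varepsilon+Ze$, where $e$ is replaced by $0$ on the event $\{\operatorname{tr}\widehat\Sigma>\operatorname{tr}\Sigma+1\}$. By Lemma 2, this event has vanishing probability. With $w=A\mathbf g$ and $z=Z\mathbf g$, put
$$M_n(g)=n^{-1/2}\sum_j\xi_jg(X_j)=n^{-1/2}\Big(\sum_iw_i\varepsilon_i+\sum_iz_ie_i\Big).\tag{6}$$

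**Lemma 3.** *Under A1, $\widehat V_n(g)-M_n(g)\to_P0$ for each $g\in L^2$, and uniformly over $|g|\le1$. If $p\ge2$, $\|\varepsilon_0\|_p<\infty$, and each $c_j$ is real and $\mathcal F_{j-1}$-measurable, then*
$$\mathbb E\Big\|\sum_jc_j\xi_j\Big\|^p\le K\,\mathbb E|c|^p.\tag{7}$$

**Proof.** Outside the exceptional event, the difference equals $n^{-1/2}GR\sum_iw_iX_i$. By (3), its norm is at most $\|G\|J^{-1/2}n^{-1/2}|\mathbf g|$, and Lemma 2 applies.

For (7), write the sum as $\sum_i(Ac)_i\varepsilon_i+\sum_i(Zc)_ie_i$. The first term is a martingale, because $(Ac)_i$ is $\mathcal F_{i-1}$-measurable. By (R2), its $p$th moment is at most $K\mathbb E|Ac|^p$. Given the data, the second term is Gaussian, with second moment at most $(\operatorname{tr}\Sigma+1)|Zc|^2$. Since $|Ac|^2+|Zc|^2=|c|^2$, (7) follows. ∎

## 3. Asymptotic probability distribution under simple and composite $H_0$

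By Lemma 3, it suffices to study $M_n$. The proofs also cover the process $V_n$ of the simple hypothesis, which is (6) with $A=I$ and $Z=0$.

The usual approximation principle is used repeatedly. A sequence converges in law if, for each $k$, an approximating sequence converges, and the approximation errors for both the sequence and its limit become small in probability as $n\to\infty$ and then $k\to\infty$.

### 3.1. Central Limit Theorem

**Theorem 1.** *Under A1, for all $g_1,\dots,g_k\in L^2$,*
$$(\widehat V_n(g_1),\dots,\widehat V_n(g_k))\to_D(W(g_1),\dots,W(g_k))\quad\text{in }\mathbb H^k.$$
*For every finite Borel measure $\nu$ on $\mathbb H$, also $\widehat V_n(E(\cdot))\to_DW(E(\cdot))$ in $L^2(\nu;\mathbb H)$. Both statements hold for $V_n$ as well.*

**Proof.** The proof applies (R1) to a martingale of length $2n$. First let $|g_r|\le1$, and fix $h_1,\dots,h_k\in\mathbb H$. Then
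$$\sum_r\langle M_n(g_r),h_r\rangle=\sum_i\langle\varepsilon_i,y_i\rangle+\sum_i\langle e_i,y_i'\rangle,$$
where $y_i=n^{-1/2}\sum_r(A\mathbf g_r)_ih_r$ and $y_i'=n^{-1/2}\sum_r(Z\mathbf g_r)_ih_r$. This is a martingale if $\varepsilon_1,\dots,\varepsilon_n,e_1,\dots,e_n$ are revealed in that order, starting from $\mathcal F_0$. Outside the exceptional event, the sum of its conditional variances is
$$\frac1n\sum_{r,r'}\Big[\mathbf g_r^\top A^\top A\,\mathbf g_{r'}\langle\Sigma h_r,h_{r'}\rangle+\mathbf g_r^\top(I-A^\top A)\mathbf g_{r'}\langle\widehat\Sigma h_r,h_{r'}\rangle\Big].$$
By Lemma 2 and the ergodic theorem, this converges in probability to $\sum_{r,r'}\mathbb E[g_r(Y_0)g_{r'}(Y_0)]\langle\Sigma h_r,h_{r'}\rangle$.

The matrices $A$ and $Z$ are block diagonal contractions. Therefore
$$\sum_i(\|y_i\|^2+\|y_i'\|^2)\le K,\qquad\max_i(\|y_i\|^2+\|y_i'\|^2)\le K/J.$$
Put $\varphi(s)=\mathbb E[\|\varepsilon_0\|^21\{\|\varepsilon_0\|>s\}]$. Using fourth moments for the Gaussian terms, the conditional Lindeberg sum at level $\epsilon$ is at most
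$$K\varphi\big(\epsilon\sqrt{J/K}\big)+K/(\epsilon^2J)\to_P0.$$
So (R1) applies. Tightness in $\mathbb H$ follows from $\limsup_n\mathbb E\|Q_lM_n(g_r)\|^2\le2\operatorname{tr}(Q_l\Sigma)$, which tends to zero as $l\to\infty$.

By (7), $\mathbb E\|M_n(g)\|^2\le K\mathbb Eg(Y_0)^2$, and the same bound holds for $W$. The approximation principle therefore extends the result to all $g_r\in L^2$. It also gives the second assertion, on approximating $x\mapsto1_{E(x)}$ by simple maps in $L^2(\nu;L^2)$. ∎

### 3.2. Functional Central Limit Theorem

The first class of index sets is $\{u\le t\}$, $t\in[0,1]^d$, where $u=(u_1,\dots,u_d):\mathbb H\to[0,1]^d$ is measurable and inequalities are coordinatewise.

**Assumption A2.** $\|\varepsilon_0\|_p<\infty$ for some $p\in(2,4]$. Each $u_r(Y_0)$ is uniform on $(0,1)$. For some $a>8p(d+1)/(p-2)$,
$$\pi_l:=\max_r\,\sup_{k\ge l}\,P\big(|u_r(Y_k)-u_r(Y_0)|\le2^{-l}\big)=O(l^{-a}).$$

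**Remark 1.** The bound on $\pi_l$ holds in each of the following cases.

(i) $u_r=F_r\circ\psi_r$, where $\psi_r$ is Lipschitz and the distribution function $F_r$ of $\psi_r(Y_0)$ has modulus of continuity $O(|\log s|^{-a})$. No mixing is needed. Indeed, replacing $\varepsilon_j$, $j\le0$, by independent copies gives $Y_k'$ independent of $Y_0$, with $\|Y_k-Y_k'\|_2\le K\rho^k$ for some $\rho<1$. Hence $|u_r(Y_k)-u_r(Y_k')|\le Kk^{-a}$ outside an event of probability $K\rho^k$.

(ii) $Y$ is strongly mixing with coefficients $O(k^{-2a})$. Splitting $[0,1]$ into $M=\lceil l^a\rceil$ equal cells gives $\pi_l\le3/M+KMl^{-2a}$ for large $l$.

**Theorem 2.** *Assume A1. The following statements hold for $\widehat V_n$, and also for $V_n$.*

*(a) Under A2, $\widehat V_n(\{u\le\cdot\})$ converges weakly in $\ell^\infty([0,1]^d;\mathbb H)$ to $W(\{u\le\cdot\})$, which has continuous paths. For $d=1$, the limit is the $\mathbb H$-valued Wiener process with covariance operator $\Sigma$.*

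*(b) Let $\dim\mathbb H=\infty$, and let $Y$ be Gaussian, with $C$ injective and $\Gamma C\Gamma^*\le\rho^2C$ for some $\rho\in(0,1)$. Take coordinates $x_j=\langle x,\phi_j\rangle$ in an eigenbasis of $C$. Let $x^0\in\mathbb H$ satisfy $P_Y(E(x^0))>0$, and put*
$$\mathcal X=\{x\in\mathbb H:x_j\ge x_j^0,\ j\ge1\},\qquad q_j=P(\langle Y_0,\phi_j\rangle>x_j^0).$$
*Then $\widehat V_n(E(\cdot))$ converges weakly in $\ell^\infty(\mathcal X;\mathbb H)$ to a tight version of $W(E(\cdot))$ if and only if*
$$\sum_j\sqrt{q_j}<\infty .$$

**Proof.** Both parts rest on one chaining inequality, which uses only the moment bound (7).

*Step 1: chaining.* Let $\mathcal B$ be a Borel set on which $u\in(0,1]^d$ a.s., and put $g_t=1_{\mathcal B}1\{u\le t\}$. A *cell of shape* $\mathbf l=(l_1,\dots,l_d)$ is a set $\mathcal B\cap\{u\in I_1\times\dots\times I_d\}$, where $I_r$ is a left-open dyadic interval of length $2^{-l_r}$. We use three quantities:

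- $N(D)$ is the number of $i\in\{1,\dots,n\}$ with $X_i\in D$;
- $H_{\mathbf l}$ is the maximum of $\|M_n(D)\|$ over cells of shape $\mathbf l$;
- $\Delta_l$ is the maximum of $N(D)$ over cells whose shape has one entry $l$ and all others zero.

Let $t^{(l)}=2^{-l}\lfloor2^lt\rfloor$ for $l\ge0$, and $t^{(-1)}=0$. Each interval $(t_r^{(l-1)},t_r^{(l)}]$ is empty or dyadic of length $2^{-l}$. So, for $-1\le l_*<l^*$, the function $g_{t^{(l^*)}}-g_{t^{(l_*)}}$ is a sum of at most one cell of each shape with $l_*<\max\mathbf l\le l^*$. The support of $g_t-g_{t^{(l^*)}}$ contains at most $d\Delta_{l^*}$ observations. Thus
$$\sup_t\|M_n(g_t-g_{t^{(l_*)}})\|\le\sum_{l_*<\max\mathbf l\le l^*}H_{\mathbf l}+\frac{d\,\Delta_{l^*}}{\sqrt n}\max_{j:X_j\in\mathcal B}\|\xi_j\|.\tag{8}$$
By (7),
$$\mathbb EH_{\mathbf l}^p\le K\sum_{D\text{ of shape }\mathbf l}\mathbb E\big(N(D)/n\big)^{p/2},\qquad\mathbb E\big[\|\xi_j\|^p1_{\mathcal B}(X_j)\big]\le KP_Y(\mathcal B).\tag{9}$$

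*Step 2: part (a).* Take $\mathcal B=\mathbb H$ and $\theta=(p-2)/(4p)$. Counting pairs of observations in a common cell gives $\mathbb E\Delta_l^2\le d(2ln+n^2\pi_l)$ for $l\ge1$. If $\max\mathbf l=l$, then
$$\sum_D(N(D)/n)^{p/2}\le(\Delta_l/n)^{p/2-1}.$$
By (9) and Jensen's inequality, $\mathbb EH_{\mathbf l}\le K(l/n+l^{-a})^\theta$.

Assumption A2 allows us to choose $c\in(2/a,\ \theta/(d+1))$. Put $l^*=\lceil n^c\rceil$. For $l_*\ge0$, the expectation of the sum in (8) is at most
$$K(l^*)^{d+\theta}n^{-\theta}+K\sum_{l>l_*}l^{d-1-a\theta}.$$
This vanishes as $n\to\infty$ and then $l_*\to\infty$.

If $\Delta_{l^*}>l^*$, two indices at distance at least $l^*$ share a cell. This has probability at most $dn^2\pi_{l^*}\to0$. By (9), $\max_j\|\xi_j\|=O_P(n^{1/p})$. The last term of (8) is therefore $O_P(n^{c-2\theta})=o_P(1)$.

The limit is Gaussian, and its increments have second moments at most $\operatorname{tr}\Sigma\sum_r|t_r-s_r|$. By Kolmogorov's criterion it has a continuous version. Theorem 1 on dyadic grids and the approximation principle prove (a).

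*Step 3: a bound for part (b).* By induction, $\Gamma^kC\Gamma^{*k}\le\rho^{2k}C$. So all correlations between linear functionals of $Y_0$ and of $Y_k$ are at most $\rho^k$ in absolute value. Define $\eta\in(0,1/2)$ by $1+2\eta=2/(1+\rho)$. For a Borel set $D$ with $P_Y(D)=v$ and $k\ge1$, (R3) and the mean value theorem give
$$P(Y_0\in D,\,Y_k\in D)\le v^{2/(1+\rho^k)}\le v^2+2\rho^kv^{1+2\eta}\log(1/v).$$
Consequently,
$$\mathbb E[N(D)(N(D)-1)]\le n^2v^2+Knv^{1+\eta}.\tag{10}$$

Let $\lambda_j$ be the eigenvalues of $C$, and $U_j(y)=1-\Phi(y_j/\sqrt{\lambda_j})$, with $\Phi$ the standard normal distribution function. Under $P_Y$, the $U_j$ are independent and uniform. For a finite $T\subset\mathbb N$ with $d=|T|\ge1$, apply Step 1 with
$$\mathcal B=\{U_j\le q_j,\ j\in T\},\qquad u=(U_j/q_j)_{j\in T}.$$
Put $q_T=\prod_{j\in T}q_j$ and $\bar n=nq_T$. We claim that
$$\mathbb E\sup_t\|M_n(g_t)\|\le K^d\,d!\,\sqrt{q_T},\tag{11}$$
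with $K$ independent of $n$ and $T$.

Suppose first that $\bar n\le1$. By (9) and the Cauchy–Schwarz inequality, the left side is at most
$$n^{-1/2}\sum_j\mathbb E[\|\xi_j\|1_{\mathcal B}(X_j)]\le K\sqrt n\,q_T\le K\sqrt{q_T}.$$

Now let $\bar n>1$, and use (8) with $l_*=-1$ and $l^*=\lceil\eta^{-1}\log_2\bar n\rceil$. Write $s(\mathbf l)=\sum_rl_r$. There are $2^{s(\mathbf l)}$ cells of shape $\mathbf l$, each of probability $q_T2^{-s(\mathbf l)}$. From (9) with $p=4$ and (10),
$$\mathbb EH_{\mathbf l}^4\le Kq_T^2\big(2^{-s(\mathbf l)}+1/\bar n\big).$$
The sum in (8) thus has expectation at most $K\sqrt{q_T}\,[K^d+(l^*+1)^d\bar n^{-1/4}]$. This is at most $K^dd!\sqrt{q_T}$, because $s^d\le4^dd!\,e^{s/4}$ for $s\ge0$.

Next, (10) gives
$$\mathbb E[\Delta_{l^*}(\Delta_{l^*}-1)]\le d\big(\bar n^22^{-l^*}+K\bar n2^{-\eta l^*}\big)\le Kd,$$
so that $\mathbb E\Delta_{l^*}^2\le Kd$. By (9), $\mathbb E\max_{j:X_j\in\mathcal B}\|\xi_j\|^2\le K\bar n$. The last term of (8) therefore has expectation at most $Kd^{3/2}\sqrt{q_T}$. This proves (11).

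*Step 4: sufficiency.* Let $E_k(x)=\{y:y_j\le x_j,\ j\le k\}$. By the Borel–Cantelli lemma, $P_Y$-almost every $y$ exceeds $x^0$ in only finitely many coordinates. For such $y$ and all $x\in\mathcal X$,
$$1_{E(x)}(y)-1_{E_k(x)}(y)=\sum_{T\not\subset\{1,\dots,k\}}(-1)^{|T|}\prod_{j\in T}1\{y_j>x_j\},$$
where $T$ runs over finite sets. On the sample, each product coincides with one of the functions $g_t$ of Step 3. Hence, for all $n$,
$$\mathbb E\sup_{x\in\mathcal X}\|M_n(E(x))-M_n(E_k(x))\|\le\epsilon_k:=\sum_{T\not\subset\{1,\dots,k\}}K^{|T|}|T|!\sqrt{q_T}.\tag{12}$$

Choose $k_0$ with $s_0:=2K\sum_{j>k_0}\sqrt{q_j}<1$. Split $T$ into its parts $T_1\subset\{1,\dots,k_0\}$ and $T_2\subset\{k_0+1,\dots\}$. Then $|T|!\le2^{|T|}|T_1|!\,|T_2|!$, and
$$\sum_{T_2}(2K)^{|T_2|}|T_2|!\sqrt{q_{T_2}}\le\sum_{d\ge0}s_0^d<\infty .$$
The series over all $T$ therefore converges, and $\epsilon_k\to0$.

For each $k$, part (a) and Remark 1(i) give the weak convergence of $M_n(E_k(\cdot))$. Passing to the limit in (12) yields
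$$\mathbb E\sup_{x\in\mathcal X}\|W(E_k(x))-W(E_{k'}(x))\|\le\epsilon_k+\epsilon_{k'}.$$
So the tight elements $W(E_k(\cdot))$ converge in mean to a tight version of $W(E(\cdot))$. The approximation principle finishes this step.

*Step 5: necessity.* Fix $h$ with $\langle\Sigma h,h\rangle=1$, and put $W_h=\langle W,h\rangle$. Weak convergence and Theorem 1 imply that the maxima of $|W_h(E(x))|$ over finite subsets of $\mathcal X$ are uniformly bounded in probability. Being Gaussian maxima, they are uniformly bounded in mean. Letting finitely many coordinates of $x$ tend to infinity extends this bound to the sets
$$E_S=\{y:y_j\le x_j^0\text{ for all }j\notin S\},\qquad S\subset\{1,\dots,k\}.$$

Let $D_j$ be the set of $y$ that exceed $x^0$ in coordinate $j$ only. These sets are disjoint, and $P_Y(D_j)\ge q_jP_Y(E(x^0))$. The conditional mean of $W_h(E_S)$ given $(W_h(D_j))_{j\le k}$ is $\sum_{j\in S}W_h(D_j)$. By Jensen's inequality,
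$$K\ge\mathbb E\max_SW_h(E_S)\ge\sum_{j\le k}\mathbb E\,W_h(D_j)^+\ge\Big(\frac{P_Y(E(x^0))}{2\pi}\Big)^{1/2}\sum_{j\le k}\sqrt{q_j}$$
for every $k$. ∎

**Remark 2.** The time change in [10] corresponds to a curve $x(t)$ with $P_Y(E(x(t)))=t$. If this curve is coordinatewise nondecreasing and right-continuous, it is the case $d=1$, $u(y)=\inf\{t:y\in E(x(t))\}$, of part (a).

Part (a) also calibrates $T_n$. Suppose that $\|\varepsilon_0\|_p<\infty$ for some $p>2$, that $\Sigma h\ne0$, and that $\langle Y_0,\gamma\rangle$ has a Hölder continuous distribution function. Then, whatever $\Gamma$ is, $T_n$ converges in law to the supremum norm of standard Brownian motion on $[0,1]$.

**Remark 3.** In part (b), suppose that $\sum_j\lambda_j\log j<\infty$, and take $x_j^0=(c\lambda_j\log j)^{1/2}$. Then $q_j\asymp j^{-c/2}(\log j)^{-1/2}$. The orthant $E(x^0)$ has positive probability exactly when $c>2$, whereas uniform convergence holds exactly when $c>4$. The same square-root series occurs in the Borisov–Durst theorem on subsets of a countable set [7, Section 7.3], and Step 5 follows the idea of that result.

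## 4. Asymptotic properties under the alternative

Pure noise would also have the null limit above. It must therefore be shown that the marks in (5) retain the nonlinear part of the autoregression. In this section $Y$ need not satisfy (1).

**Assumption A3.** $Y_i=\Psi(\zeta_i,\zeta_{i-1},\dots)$ with $\zeta_i$ i.i.d., and $\|Y_0\|_p<\infty$ for some $p\in(2,4]$. Let $Y_i^{[k]}$ be obtained by replacing $\zeta_j$, $j\le i-k$, with independent copies. Then $\|Y_i-Y_i^{[k]}\|_p\le K\rho^k$ for some $\rho<1$. Finally, $\kappa<1/2-1/p$.

The dependence condition holds under A1 when $\|\varepsilon_0\|_p<\infty$. It also holds for contractive nonlinear autoregressions with such innovations. We now put $\mathcal F_i=\sigma(\zeta_j,\ j\le i)$ and $X_i^{[k]}=Y_{i-1}^{[k]}$.

Let $\mathcal L$ be the closure in $L^2$ of the continuous linear functionals. Write $f^\perp$ for the projection of $f$ onto $\mathcal L^\perp$, taken coordinatewise if $f$ is $\mathbb H$-valued. Let $\mathcal N$ be the closure of the set of bounded functions in $\mathcal L^\perp$.

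**Remark 4.** Suppose that $\|\langle Y_0,\beta\rangle\|_2\le K\|\langle Y_0,\beta\rangle\|_1$ for all $\beta$, as holds for Gaussian $Y_0$. Then $\mathcal L$ is closed in $L^1(P_Y)$. The Hahn–Banach theorem gives $\mathcal N^\perp=\mathcal L$, so $\mathcal L+\mathcal N=L^2$.

**Lemma 4.** *Under A3, for $f\in\mathcal L+\mathcal N$ and $A'\in\{A,A^\top\}$,*
$$n^{-1}|A'\mathbf f-\mathbf f^\perp|^2\to_P0.$$

**Proof.** Since $\|A\|\le1$, it suffices to treat dense subsets of $\mathcal L$ and $\mathcal N$. If $f=\langle\cdot,\beta\rangle$, then (3) and (4) give
$$|A'\mathbf f|^2\le\mathbf f^\top A\mathbf f\le\|R^{-1/2}\beta\|\,|\mathbf f|=O_P\big((n/\alpha)^{1/2}\big)=o_P(n).$$
Now let $|f|\le1$ and $\mathbb E[f(Y_0)Y_0]=0$. By (4), we must show that the nonnegative variable $\mathbf f^\top(I-A)\mathbf f$ is $o_P(n)$.

*Step 1: a deterministic bound for $B$.* Regard $\Theta_i=(X_i\otimes X_i,\|X_i\|^2)$ as an element of the product of the Hilbert–Schmidt space and $\mathbb R$. Then
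$$\Theta_i-\mathbb E\Theta_i=\sum_{k\ge0}\big(\mathbb E[\Theta_i|\mathcal F_{i-1-k}]-\mathbb E[\Theta_i|\mathcal F_{i-2-k}]\big).$$
For each $k$, the summands are martingale differences in $i$. By A3, their $L^{p/2}$ norms are at most $K\rho^k$. By (R2),
$$\|\widehat C-C\|_{\mathcal S}+|\operatorname{tr}(\widehat C-C)|=O_P(m^{2/p-1})=o_P(\alpha^2).$$

Put $R_0=\alpha(C+\alpha)^{-1}$, $\tau=\operatorname{tr}(R_0C)$ and $s=\tau+\alpha$, so that $s\to0$. We have
$$\widehat\tau-\tau=\operatorname{tr}(\widehat C-C)-\operatorname{tr}\big((I-R)(\widehat C-C)\big)+\operatorname{tr}\big((R-R_0)C\big).$$
Here $\|I-R\|_{\mathcal S}\le\|\widehat C\|_{\mathcal S}/\alpha$ and $\|R-R_0\|_{\mathcal S}\le\|\widehat C-C\|_{\mathcal S}/\alpha$. Thus $\widehat\tau-\tau=o_P(\alpha)$.

With probability tending to one, it follows that $R\le2R_0$ and $J\le2s^{-1/4}$. So the $\mathcal F_0$-measurable event
$$\Omega_n=\{B\le B_0\},\qquad B_0=8s^{-1/2}R_0,$$
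has probability tending to one. Note that
$$\|B_0\|\le8s^{-1/2},\qquad\operatorname{tr}(B_0C)\le8s^{1/2},\qquad\|C^{1/2}B_0^{1/2}\|^2\le8\alpha^{1/2}.\tag{13}$$
The first two bounds and A3 imply
$$\|B_0^{1/2}(X_i-X_i^{[k]})\|_2\le K\min(s^{1/4},s^{-1/4}\rho^k)\le Ks^{1/8}\rho^{k/4}.\tag{14}$$

*Step 2: recent lags.* Put $w=1_{\Omega_n}A\mathbf f$, $v=Lw$ and $y_j=w_jB_0^{-1/2}BX_j$. On $\Omega_n$, we have $v=(I-A)\mathbf f$ and $\|B_0^{-1/2}B^{1/2}\|\le1$. By (2),
$$|v|^2+\sum_j\|y_j\|^2\le n,\qquad\text{and hence}\qquad\sum_j\|y_j\|_2\le n.$$
With $\ell=\lceil\log^2n\rceil$, write
$$v_i=\langle X_i,\beta_i\rangle+\sum_{0\le k<\min(\ell,i)}L_{i,i-k}w_{i-k}.$$
Here $\beta_i$ is the sum of $B_0^{1/2}y_j$ over the indices $j\le i-\ell$ in the block of $i$.

For $j=i-k$, we have $|L_{ij}w_j|\le|\langle B_0^{1/2}X_i,y_j\rangle|$. The variable $y_j$ is $\mathcal F_{j-1}$-measurable, so it is independent of $X_i^{[k]}$. By (13) and (14),
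$$\mathbb E|L_{ij}w_j|\le K(\alpha^{1/4}+s^{1/8}\rho^{k/4})\|y_j\|_2.$$
Also $\|\beta_i\|\le\|B_0\|^{1/2}n\le Kn^2$. Setting $v_i'=\langle X_i^{[\ell]},\beta_i\rangle$, we obtain
$$\frac1n\sum_i\mathbb E|v_i-v_i'|\le K\big(\ell\alpha^{1/4}+s^{1/8}+n^2\rho^\ell\big)\to0.$$

*Step 3: distant lags.* The variables $\beta_i$ and $X_i^{[\ell]}$ are independent, so $\mathbb E[f(X_i^{[\ell]})v_i']=0$. Therefore
$$\frac1n\mathbb E[\mathbf f^\top v]\le\|f(Y_0)-f(Y_0^{[\ell]})\|_2+\frac1n\sum_i\mathbb E|v_i-v_i'|.$$
The first term tends to zero by A3, because bounded Lipschitz functions are dense in $L^2$. The second tends to zero by Step 2. ∎

**Remark 5.** Assume A1 and A3, and let $g\in\mathcal L+\mathcal N$. The martingale $n^{-1/2}\sum_i(A\mathbf g-\mathbf g^\perp)_i\varepsilon_i$ has vanishing conditional variance by Lemma 4. Together with (3), this gives
$$n^{-1/2}\sum_j\widehat\varepsilon_jg(X_j)=V_n(g^\perp)+o_P(1).$$
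Estimation thus removes exactly the component $V_n(g-g^\perp)$. The noise in (5) replaces that component.

### 4.1. Contiguous alternatives

Let $\mathbb P_n$ be the law of the sample under A1. Consider laws $\mathbb Q_n$ such that, under $\mathbb P_n$,
$$\log\frac{d\mathbb Q_n}{d\mathbb P_n}=n^{-1/2}\sum_{i=1}^n\psi(X_i,\varepsilon_i)-\tfrac12\mathbb E\psi(X_1,\varepsilon_1)^2+o_P(1).\tag{15}$$
Here $\varepsilon_i=Y_i-\Gamma X_i$, $\psi$ is square integrable, and $\mathbb E\psi(y,\varepsilon_1)=0$ for every $y$. Put $\delta(y)=\mathbb E[\psi(y,\varepsilon_1)\varepsilon_1]$.

For Gaussian innovations, the Cameron–Martin formula shows that (15) covers the autoregression functions $\Gamma y+n^{-1/2}\delta(y)$, started from $Y_{-m}\sim P_Y$, whenever $\delta=\Sigma^{1/2}\delta_0$ with $\delta_0\in L^2(P_Y;\mathbb H)$.

**Theorem 3.** *Assume A1, A3 and (15), and let $\langle\delta,h\rangle\in\mathcal L+\mathcal N$ for all $h$. Under $\mathbb Q_n$, the convergences in Theorems 1 and 2 hold, under their respective conditions, with limits*
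$$W(g)+\mathbb E[\delta^\perp(Y_0)g(Y_0)]\ \text{ for }\widehat V_n,\qquad W(g)+\mathbb E[\delta(Y_0)g(Y_0)]\ \text{ for }V_n.$$
*In particular, if $\delta(Y_0)$ is uncorrelated with $Y_0$, the two processes have the same limit.*

**Proof.** Add the differences $n^{-1/2}\psi(X_i,\varepsilon_i)$ to the martingale in the proof of Theorem 1. By stationarity and ergodicity, they satisfy the conditions of (R1). Put $f=\langle\delta,h\rangle$. The sum of their conditional covariances with the differences of $\langle M_n(g),h\rangle$ is
$$n^{-1}\mathbf g^\top A^\top\mathbf f\to_P\mathbb E[g(Y_0)f^\perp(Y_0)],$$
by Lemma 4. For $V_n$, the limit is $\mathbb E[g(Y_0)f(Y_0)]$ instead. Now (R4) gives contiguity and identifies the finite-dimensional limits. Tightness and all approximations in probability carry over by contiguity. ∎

### 4.2. Consistency

Bounded linear operators, and hence the null autoregression functions, form a subspace of $L^1(P_Y;\mathbb H)$. The test detects every autoregression function outside the closure of that subspace.

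**Theorem 4.** *Assume A3, and let $P_Y$ satisfy Carleman's condition (see (R5)). Suppose that $\mu(y)=\mathbb E[Y_1|Y_0=y]$ is not a limit in $L^1(P_Y;\mathbb H)$ of bounded linear operators. Draw $h$ and $\gamma$ from non-degenerate Gaussian measures, independently of each other and of everything else. Then $T_n\to_P\infty$.*

**Proof.** The proof shows that every subsequential limit of $n^{-1/2}\langle\widehat V_n,h\rangle$ is almost surely a nonzero functional on $L^2$, and then applies (R5).

Some coordinate of $\mu$ lies outside the $L^1$ closure of the continuous linear functionals. Otherwise, truncating coordinates would approximate $\mu$ by finite-rank operators. The Hahn–Banach theorem therefore yields a bounded $f$ with
$$\mathbb E[f(Y_0)Y_0]=0,\qquad\mathbb E[f(Y_0)Y_1]\ne0.$$
Almost every $h$ satisfies $c_h:=\mathbb E[f(Y_0)\langle Y_1,h\rangle]\ne0$. Fix such an $h$, and put
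$$\Lambda_n(g)=n^{-1}\sum_i(A\mathbf g)_i\langle Y_i,h\rangle.$$

Since $\widetilde\Gamma=\alpha^{-1}\widehat DR$, (3) gives $n^{-1}\|\widetilde\Gamma\sum_i(A\mathbf g)_iX_i\|=O_P(n^{\kappa-1/2})$. Since $\widetilde\Gamma$ minimizes the ridge criterion, $\operatorname{tr}\widehat\Sigma\le m^{-1}\sum'\|Y_i\|^2=O_P(1)$. Hence, for each $g\in L^2$,
$$n^{-1/2}\langle\widehat V_n(g),h\rangle=\Lambda_n(g)+o_P(1).\tag{16}$$
By Lemma 4 and the ergodic theorem, $\Lambda_n(f)\to_Pc_h$. With $K_h=\|\langle Y_0,h\rangle\|_2$, the bound $\|A\|\le1$ also gives
$$|\Lambda_n(g)|\le K_h\|g\|_{L^2}+o_P(1),\qquad\mathbb E|\Lambda_n(g)|\le K_h\|g\|_{L^2}.\tag{17}$$

Let $(f_k)$ be an orthonormal basis of $L^2$. Every subsequence has a further subsequence along which $(\Lambda_n(f_k))_k$ converges in law in $\mathbb R^{\mathbb N}$, say to $(b_k)$. The first bound in (17), applied to rational finite combinations of the $f_k$, gives $\sum_kb_k^2\le K_h^2$ a.s. Thus $\chi=\sum_kb_kf_k$ is a random element of $L^2$. By the second bound, the finite-dimensional distributions of $\Lambda_n$ converge to those of $g\mapsto\int\chi g\,dP_Y$. In particular $\int\chi f\,dP_Y=c_h$, so $\chi\ne0$ a.s.

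By (R5) and Fubini's theorem, for almost every $\gamma$ there is almost surely a rational $s$ with
$$\int_{\{\langle y,\gamma\rangle\le s\}}\chi\,dP_Y\ne0 .$$
For such $\gamma$, (16) and $\langle\widehat\Sigma h,h\rangle=O_P(1)$ imply that $T_n\to_P\infty$ along the subsequence. Integrate over $\gamma$. As the initial subsequence was arbitrary, $T_n\to_P\infty$ given $h$. Integrating over $h$ ends the proof. ∎

## 5. Final comments

Under the null hypothesis, the effect of estimating $\Gamma$ is controlled by the pathwise bound (3). This is why neither compactness nor a rate of estimation is needed. The backward order of the recursion makes the weights predictable, so the martingale structure of the simple hypothesis is preserved. Carleman's condition enters only in Theorem 4, to justify the use of a single random projection.

The results have some limitations. The marks are randomized, and the null theory assumes i.i.d. innovations. Assumption A2 cannot be dropped, but it is not claimed to be necessary. No convergence rates or finite-sample comparisons are given, and the choice of $m$ and $\kappa$ in small samples remains to be studied.

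## Appendix A. Quoted results

**(R1)** *Martingale central limit theorem* [12, Corollary 3.1 and the accompanying remarks]. Consider a square integrable martingale difference array. Suppose that the sums of conditional variances converge in probability to a constant $s^2$, and that the conditional Lindeberg sums converge in probability to zero. Then the row sums converge in law to $N(0,s^2)$.

**(R2)** *Moment inequalities* [3, 22]. Let $d_i$ be martingale differences in a Hilbert space. For $1<q\le2$, $\mathbb E\|\sum d_i\|^q\le K_q\sum\mathbb E\|d_i\|^q$. For $q\ge2$,
$$\mathbb E\Big\|\sum d_i\Big\|^q\le K_q\Big[\mathbb E\Big(\sum\mathbb E[\|d_i\|^2|\mathcal F_{i-1}]\Big)^{q/2}+\sum\mathbb E\|d_i\|^q\Big].$$

**(R3)** *Nelson's hypercontractivity* [16, Theorem 5.1], applied to indicators. Let $X,X'$ be jointly Gaussian, centered and equally distributed. Suppose that all correlations between linear functionals of $X$ and of $X'$ are at most $r$ in absolute value. Then $P(X\in D,X'\in D)\le P(X\in D)^{2/(1+r)}$ for every Borel set $D$.

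**(R4)** *Le Cam's lemmas* [23, Chapter 6]. Suppose that $(S_n,\log d\mathbb Q_n/d\mathbb P_n)$ converges under $\mathbb P_n$ to a Gaussian vector $(S,\Lambda)$ with $\mathbb E\Lambda=-\frac12\operatorname{Var}\Lambda$. Then $\mathbb Q_n$ is contiguous to $\mathbb P_n$, and $S_n\to_DS+\operatorname{Cov}(S,\Lambda)$ under $\mathbb Q_n$.

**(R5)** *Random projections* [4, Theorem 2.4]. Assume Carleman's condition: the moments $m_k=\mathbb E\|Y_0\|^k$ are finite and $\sum_km_k^{-1/k}=\infty$. Let $\chi\in L^2$ be nonzero. Then $\mathbb E[\chi(Y_0)\mid\langle Y_0,\gamma\rangle]$ is not a.s. zero, for almost every $\gamma$ under any non-degenerate Gaussian measure.

## Appendix B. Failure of tightness along a curve of orthants

**Proposition 1.** *There exist an AR$\mathbb H$(1) process with bounded innovations and $\|\Gamma\|=1/2$, an orthonormal basis, and a coordinatewise nondecreasing right-continuous curve $x(t)\in\mathbb H$, $0<t<1$, with $P_Y(E(x(t)))=t$, such that $\sup_t\|V_n(E(x(t)))\|$ is not bounded in probability.*

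**Proof.** The example encodes a binary search, the standard obstruction for thresholds in online learning [19].

*Orthants.* Let $\zeta_i$ be independent random signs, and $\omega^i=(\zeta_i,\zeta_{i-1},\dots)$. Let $\mathcal W$ be the set of nonempty finite sign words, and $\mathbb H=\ell^2\oplus\ell^2(\mathcal W)$. Denote the canonical bases of the two summands by $(f_k)_{k\ge0}$ and $(f_s')_{s\in\mathcal W}$. Put $\Gamma f_k=f_{k+1}/2$, $\Gamma f_s'=0$ and $\varepsilon_i=\zeta_if_0$. Then $Y_i=\sum_k2^{-k}\zeta_{i-k}f_k$.

Let $b_s=c_s\sum_{k<|s|}2^ks_kf_k$, with $c_s>0$ and $\sum_s\|b_s\|^2\le1$. Their Gram operator $\mathsf G$ satisfies $\mathsf G\le I$. The vectors $\phi_s=b_s\oplus(I-\mathsf G)^{1/2}f_s'$ are therefore orthonormal, and we complete them to a basis.

The numbers $\bar x(\phi)=\sum_k2^{-k}|\langle f_k,\phi\rangle|$ are square summable over this basis, and they dominate the coordinates of $Y_i$. Also $\langle Y_i,\phi_s\rangle=c_s\sum_{k<|s|}s_k\zeta_{i-k}$.

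For a closed set $F$ of sign sequences, define $x_F$ as follows. Put $x_F(\phi_s)=c_s(|s|-1)$ if no element of $F$ begins with $s$, and $x_F=\bar x$ in all other coordinates. Then $Y_i\in E(x_F)$ if and only if $\omega^i\in F$. Moreover, $x_F$ increases with $F$.

It thus suffices to find a continuous function $u$ of the sign sequence, with atomless law, such that
$$\sup_v\Big|n^{-1/2}\sum_{i\le n}\zeta_i1\{u(\omega^{i-1})\le v\}\Big|\tag{18}$$
is not bounded in probability. One then takes $x(t)=x_F$ with $F=\{u\le v(t)\}$, where $v(\cdot)$ is the right-continuous quantile function of $u(\omega^0)$.

*Construction of $u$.* Fix $r\ge1$ and $n=16^r$. Call a time $T$ a *marker* if $\zeta_T=\dots=\zeta_{T-n+1}=1$. Choose $N$ so large that the following event has probability at least $1/2$: there is a marker in $[n-N,0]$ and none in $[1,n]$. Call this event $\mathcal E_r$. Define
$$u_r(\omega^i)=\frac12+\sum_{j=T+1}^i\zeta_j4^{T-j}+4^{-N-2}\sum_{k\ge0}2^{-k-1}\zeta_{i-k},$$
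where $T$ is the last marker in $[i-N,i]$, or $T=i$ if there is none. The function $u_r$ is continuous, takes values in $(0,1)$, and has an atomless law.

Let $\mathcal C_r$ be the set of sequences whose first minus sign is in the $r$th position. Put $u=2^{-r}(1+u_r)$ on $\mathcal C_r$, and $u=0$ at the all-plus sequence. Then $u$ is continuous and has an atomless law.

On $\mathcal E_r$, the same $T$ serves for all $0\le i\le n$. Put $\vartheta=\frac12+\sum_{j=T+1}^n\zeta_j4^{T-j}$. For $1\le i\le n$, the difference $\vartheta-u_r(\omega^{i-1})$ has the sign of $\zeta_i$. So the increment of the normalized sum in (18) between the levels $2^{-r}$ and $2^{-r}(1+\vartheta)$ equals
$$n^{-1/2}\,\#\{i\le n:\omega^{i-1}\in\mathcal C_r,\ \zeta_i=1\}.$$
This count has mean $n2^{-r-1}$ and variance at most $(2r+1)n2^{-r-1}$. By Chebyshev's inequality, the increment is at least $2^{r-2}$ with probability at least $1/2-o(1)$ as $r\to\infty$. ∎
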